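# FINITE TERMINATION OF THE HSS METHOD WITH COMPLEX PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hermitian and skew-Hermitian splitting (HSS) method for a positive definite system $Ax=f$ of order $n$ is studied with a complex parameter that may change from step to step. We prove that, in exact arithmetic, suitable parameters with positive real parts always give the exact solution in finitely many steps. The Hermitian part $H$ and the skew-Hermitian part $S$ need not commute. At most $(2\nu+5)n$ steps are needed, where $\nu\le n/2$ is the largest multiplicity shared by two opposite nonzero eigenvalues of $S$. For the matrices considered by Gu (J. Comput. Math., 29 (2011), 441–457) this bound is $5n$, which has the optimal order. These parameters depend on $A$ and on the initial error; with $(2\nu+5)n^2$ steps they can be chosen from $A$ alone. If the number of steps is not limited, $n$ distinct parameter values suffice. For arbitrary splittings and unrestricted complex parameters, we give a necessary and sufficient condition for termination. Nonreal parameters cannot be avoided: for a family of real matrices of order two, three complex steps are exact, while no sequence of positive parameters has a convergence factor below $1-4/\sqrt{\kappa(H)}$. The results are existence theorems, and we do not claim that the parameters can be computed cheaply.

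*Mathematics subject classification:* 65F10, 15A30, 93B05.

*Key words:* HSS method, Complex parameter, Finite termination, Alternating direction method, Noncommuting matrices.

## 1. Introduction

Consider the linear system

$$Ax=f,\qquad A\in\mathbb C^{n\times n},\quad f\in\mathbb C^n. \tag{1.1}$$

Write $A=H+S$ with $H=\frac12(A+A^H)$ and $S=\frac12(A-A^H)$. The matrix $A$ is called positive definite if $H$ is. The HSS method of Bai, Golub and Ng [2] alternates between shifted systems with $H$ and with $S$. If its parameter is allowed to vary, step $k$ reads

$$\begin{cases}(\alpha_kI+H)x^{(k-\frac12)}=(\alpha_kI-S)x^{(k-1)}+f,\\ (\alpha_kI+S)x^{(k)}=(\alpha_kI-H)x^{(k-\frac12)}+f.\end{cases}\tag{1.2}$$

The error after $m$ steps is $e^{(m)}=T(\alpha_m)\cdots T(\alpha_1)e^{(0)}$, where

$$T(\alpha)=(\alpha I+S)^{-1}(\alpha I-H)(\alpha I+H)^{-1}(\alpha I-S). \tag{1.3}$$

For positive definite $A$, every fixed $\alpha>0$ gives convergence. The best value of the bound in [2] on the spectral radius $\rho(T(\alpha))$ is $(\sqrt{\kappa(H)}-1)/(\sqrt{\kappa(H)}+1)$, where $\kappa(H)$ is the spectral condition number. Gu [7] proposed a complex parameter and proved the following result, in which $\Lambda(\cdot)$ denotes the spectrum.

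**Theorem 1.1** ([7]). *Let $A$ be positive definite, and let the eigenvalues $i\tau_j$ of $S$ satisfy $\tau_j\ge0$ for all $j$, or $\tau_j\le0$ for all $j$. If $\operatorname{Re}\alpha>0$ and $\tau_j\operatorname{Im}\alpha\ge0$ for all $j$, then*

$$\rho(T(\alpha))\le\max_{\lambda\in\Lambda(H)}\left|\frac{\alpha-\lambda}{\alpha+\lambda}\right|\ \max_j\left|\frac{\alpha-i\tau_j}{\alpha+i\tau_j}\right|<1.$$

The experiments in [7] show that a complex parameter can save many iterations. This raises the question of how much complex parameters can gain in principle. Three points are relevant.

(1) The analysis in [7] optimizes a linear convergence factor for a fixed parameter. So does work on the best real parameter, such as [1], and recent work on the related Peaceman–Rachford splitting, such as [6].

(2) If $HS=SH$, much more is possible. Taking the eigenvalues of $H$ as successive parameters gives the exact solution in at most $n$ steps. This is the classical termination property of the alternating direction implicit (ADI) method [15].

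(3) That argument needs common eigenvectors, a severe restriction already for ADI [5]. Without them, $T(\lambda)$ is still singular for $\lambda\in\Lambda(H)$, but the next step brings back the removed error component. The noncommutative results of Pearcy [16] and Widlund [18] give convergence, or rates under further assumptions. We know of no general termination theorem without commutativity.

In this paper we show that complex parameters make commutativity unnecessary. Every positive definite system is solved exactly by finitely many steps (1.2) with $\operatorname{Re}\alpha_k>0$, so that all the shifted systems are positive definite. The number of steps is bounded independently of all condition numbers. For the matrices of Theorem 1.1 it is at most $5n$ (Theorem 2.1), while $n$ steps are in general necessary (Theorem 2.2). If steps are not counted, then $n$ distinct parameter values suffice, exactly as in the commutative case, and this holds for ADI as well (Theorem 2.3). Theorem 2.4 characterizes termination for arbitrary splittings when the real parts are unrestricted. Section 4 shows that positive real parameters can fail to terminate even for real matrices.

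We regard the parameters as controls that steer the error into the kernel of a singular step. Shifts have been treated as controls before, for iterations whose steps are functions of a single matrix [9,13]. Our rank argument is of the kind used in discrete-time control theory [12], and enlarging a set of controls by taking limits is a technique of [14]. The proof of Theorem 2.3 uses an idea from the study of zeros of recursively defined functions [4,17]. The main difficulty is that the inverse of a step has its parameter in the left half-plane. We overcome it with short products whose parameters lie near the imaginary axis.

## 2. HSS Method with a Sequence of Complex Parameters

Let $\mathbb C_+=\{\alpha:\operatorname{Re}\alpha>0\}$ and

$$Q(\alpha)=(\alpha I+H)(\alpha I+S)=\alpha^2I+\alpha A+HS.$$

We call $\alpha\neq0$ *admissible* if $Q(\alpha)$ is nonsingular, and *regular* if both $\alpha$ and $-\alpha$ are admissible. All but finitely many numbers are regular. If $A$ is positive definite, every $\alpha\in\mathbb C_+$ is admissible. From (1.3),

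$$T(\alpha)=Q(\alpha)^{-1}Q(-\alpha)=I-2\alpha Q(\alpha)^{-1}A, \tag{2.1}$$

and therefore

$$T(-\alpha)=T(\alpha)^{-1},\qquad T(\alpha)=I-2\alpha^{-1}A+O(\alpha^{-2})\quad(\alpha\to\infty). \tag{2.2}$$

A *product of length $m$* is a matrix $T(\alpha_m)\cdots T(\alpha_1)$ with admissible parameters.

Let $m_S(\sigma)$ be the multiplicity of $\sigma$ as an eigenvalue of $S$, possibly zero, and put

$$\nu=\max_{\sigma\ne0}\ \min\{m_S(\sigma),m_S(-\sigma)\}.$$

Then $\nu\le n/2$. We have $\nu\le1$ if the nonzero eigenvalues of $S$ are simple, and $\nu=0$ for the matrices of Theorem 1.1.

**Theorem 2.1.** *Let $A\in\mathbb C^{n\times n}$ be positive definite.*

(1) *For every $f$ and $x^{(0)}$ there are $m\le(2\nu+5)n$ parameters in $\mathbb C_+$ for which* (1.2) *gives $x^{(m)}=A^{-1}f$.*

(2) *There are $m\le(2\nu+5)n^2$ parameters in $\mathbb C_+$, depending only on $A$, such that $T(\alpha_m)\cdots T(\alpha_1)=0$.*

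*If all admissible complex parameters are allowed, the two bounds can be replaced by $2n$ and $2n^2$.*

The proof takes five lemmas. We use elementary algebraic geometry over $\mathbb C$ and the following standard facts.

- (F1) An irreducible algebraic curve through the identity in $GL(W)$ generates a closed connected subgroup. The orbits of such a group are smooth irreducible varieties, and those of least dimension are closed [11, §§7.5, 8.3].
- (F2) A Lie algebra of matrices that acts irreducibly is the direct sum of a semisimple algebra and a center consisting of scalar matrices [10, §19.1].
- (F3) Two parabolic subgroups of a connected reductive group contain a common maximal torus. The maximal tori of a connected linear algebraic group are conjugate [11, §§21.3, 28.3].

Let $\mathcal G$ be the set of all products with regular parameters. By (2.2) and (F1), with $T(\infty)=I$, it is a connected algebraic group. The same holds for the matrices induced on an invariant subspace or quotient, and we use the same letters for them.

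**Lemma 2.1.** *Let $O$ be an orbit of dimension $\delta$ of an algebraic action of $\mathcal G$. Let $y\in O$ and $g_0\in\mathcal G$. The points*

$$T(\alpha_\delta)g_0\cdots T(\alpha_1)g_0\,y,\qquad \alpha_j\ \text{regular}, \tag{2.3}$$

*include a nonempty Zariski open subset of $O$. If the parameters are confined to an open half-plane, these points still include a nonempty Euclidean open subset of $O$. Any point of $O$ is mapped to any other by a product of length $2\delta$.*

*Proof.* Let $V_k$ be the Zariski closure in $O$ of the points of the form (2.3) with $k$ parameters. It is irreducible. Letting the last parameter tend to infinity gives $g_0V_k\subset V_{k+1}$.

If $\dim V_{k+1}=\dim V_k$, then $V_{k+1}=g_0V_k$. Hence $T(\alpha)V_{k+1}\subset V_{k+1}$ for all regular $\alpha$, and $V_{k+1}=V_k=O$. The dimensions therefore increase until they reach $\delta$, so $V_\delta=O$.

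Thus the map (2.3) is dominant. Its image contains a nonempty Zariski open set, and its differential is surjective on a dense set of parameters. This proves the first two assertions. For the last, take $g_0=I$. The sets (2.3) belonging to two starting points intersect, and (2.2) allows us to reverse one of the two products. □

In Lemmas 2.2–2.5, $A$ is positive definite. A *block* is a minimal nonzero subspace invariant under both $H$ and $S$. Since $H$ and $iS$ are Hermitian, $\mathbb C^n$ is an orthogonal sum of blocks. On a block of dimension at least two, neither $H$ nor $S$ is scalar.

**Lemma 2.2.** *A subspace invariant under $\mathcal G$ is invariant under $H$ and $S$. In particular, $\mathcal G$ acts irreducibly on each block.*

*Proof.* Let $W$ be such a subspace. It is invariant under $2\alpha(I-T(\alpha))^{-1}=A^{-1}Q(\alpha)$ for all regular $\alpha$, and hence under $A$ and $HS$. Let the columns of $X$ be an orthonormal basis of $W$, and write $AX=XA_0$ and $HSX=XB_0$. Then

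$$H^2X-HXA_0+XB_0=0.$$

If $E_\lambda$ is the spectral projector of $H$ for $\lambda$, this gives $E_\lambda X(\lambda^2I-\lambda A_0+B_0)=0$. Thus $\dim E_\lambda W\le m_\lambda$, where $m_\lambda$ is the multiplicity of $\lambda$ as a root of $\det(\alpha^2I-\alpha A_0+B_0)$.

Every root of this polynomial makes $Q(-\alpha)$ singular, so it is either an eigenvalue of $H$ or purely imaginary. The roots add up to $\operatorname{tr}A_0$. For the $H$-invariant space $W'=\bigoplus_\lambda E_\lambda W\supset W$ we obtain

$$\operatorname{tr}(H|_{W'})\le\sum_\lambda m_\lambda\lambda=\operatorname{Re}\operatorname{tr}A_0=\operatorname{tr}(X^HHX).$$

Since $H$ is positive definite, $W'=W$. So $W$ is invariant under $H$ and under $S=A-H$. □

In the next three lemmas, all matrices are restricted to a block $W$ of dimension $d\ge2$. Let $\mathfrak g$ be the Lie algebra of $\mathcal G$. The group $\tilde{\mathcal G}=\mathbb C^*\mathcal G$ has the Lie algebra $\mathfrak k=\mathfrak g+\mathbb CI$. By Lemma 2.2 and (F2),

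$$\mathfrak k=\mathfrak s\oplus\mathbb CI,$$

where $\mathfrak s=[\mathfrak g,\mathfrak g]$ is semisimple and acts irreducibly on $W$.

**Lemma 2.3.** *The algebra $\mathfrak s$ is simple. If $\lambda\ne\lambda'$ are eigenvalues of $H$ on $W$, then every vector in the range of $T(\lambda)$ is mapped into $\ker T(\lambda')$ by some element of $\mathcal G$.*

*Proof.* Put $\hat H=A^{-1}HA$. By (2.1), $AT(\alpha)A^{-1}=Q(-\alpha)Q(\alpha)^{-1}$. Hence

$$T(\alpha)=(\alpha I-\hat H)U(\alpha),\qquad U(\alpha)=A^{-1}(\alpha I-S)Q(\alpha)^{-1}A, \tag{2.4}$$

where $U$ is holomorphic and invertible in $\mathbb C_+$.

The rational function $T'(\alpha)T(\alpha)^{-1}$ takes values in $\mathfrak g$, so its Laurent coefficients belong to $\mathfrak g$. Its expansion at infinity gives $A\in\mathfrak g$. If $\hat E_\lambda$ is the spectral projector of $\hat H$ for $\lambda$, its residue at $\lambda$ is

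$$P_\lambda=\hat E_\lambda+(\lambda I-\hat H)U'(\lambda)U(\lambda)^{-1}\hat E_\lambda.$$

We have $\hat E_\lambda P_\lambda=\hat E_\lambda$ and $P_\lambda\hat E_\lambda=P_\lambda$. Thus $P_\lambda\in\mathfrak g$ is an idempotent whose kernel $N_\lambda$ is the sum of the other eigenspaces of $\hat H$. In particular,

$$N_\lambda+N_{\lambda'}=W\qquad(\lambda\neq\lambda'). \tag{2.5}$$

Suppose that $\mathfrak s$ is not simple. Then $W=W_1\otimes W_2$, with both factors of dimension at least two, and every element of $\mathfrak k$ has the form $X\otimes I+I\otimes Y$. If this element is idempotent, then $X$ and $Y$ are diagonalizable. One of them is scalar, since otherwise their eigenvalues would have at least three distinct sums.

Each $N_\lambda$ is therefore of the form $N\otimes W_2$ or $W_1\otimes N$, with $N$ a proper subspace. Two subspaces of different forms do not span $W$. By (2.5), all have the same form, say the first. The eigenspaces of $\hat H$ are intersections of these subspaces, so $\hat H=H_1\otimes I$. Write $A=X\otimes I+I\otimes Y$, and let $w$ be an eigenvector of $Y$. Then $W_1\otimes w$ is invariant under $A$ and $\hat H$, and hence under $H$ and $S$. This contradicts the minimality of $W$. Thus $\mathfrak s$ is simple.

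Now fix $\lambda\ne\lambda'$. The eigenvalues of $\operatorname{ad}P_\lambda$ on $\mathfrak k$ lie in $\{-1,0,1\}$. The eigenspaces for $-1$ and $0$ form a parabolic subalgebra that preserves $N_\lambda$. So the stabilizer of $N_\lambda$ in $\tilde{\mathcal G}$ is parabolic, and it contains the torus $\{I+(z-1)P_\lambda:z\neq0\}$. The same holds for $\lambda'$.

By (F3), we can conjugate $P_\lambda$ and $P_{\lambda'}$, each within its own stabilizer, to commuting idempotents $P_1,P_2\in\mathfrak k$. Their kernels are still $N_\lambda$ and $N_{\lambda'}$. By (2.5), $P_1P_2=0$. Hence $P_3=I-P_1-P_2\in\mathfrak k$ is an idempotent with range $N_\lambda\cap N_{\lambda'}$.

(i) Suppose that $H$ has only two eigenvalues. Then $P_3=0$, and $P_1,P_2$ are the spectral projectors of $\hat H$. So $\tilde{\mathcal G}$ contains every invertible polynomial in $\hat H$. By (2.4) it contains $U(\alpha)$ for regular $\alpha$, and by continuity it contains $U(\lambda')$. The range of $T(\lambda)$ is $\ker(\lambda'I-\hat H)$, which $U(\lambda')^{-1}$ maps onto $\ker T(\lambda')$. A scalar multiple of $U(\lambda')^{-1}$ lies in $\mathcal G$, as required.

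(ii) Suppose that $H$ has at least three eigenvalues, so that $P_3\ne0$. For $i\ne j$, the space $\mathfrak k_{ij}=P_i\mathfrak kP_j$ is contained in $\mathfrak k$, being a joint eigenspace of $\operatorname{ad}P_1,\operatorname{ad}P_2,\operatorname{ad}P_3$. These six spaces generate an ideal contained in $\mathfrak s$. It is nonzero by irreducibility, and so equals $\mathfrak s$. By Burnside's theorem, matrix products of their elements span $\operatorname{End}(W)$.

Since $P_3\neq 0$, the space $P_1\operatorname{End}(W)P_2$ is spanned by matrices $P_1XP_3YP_2$. It is therefore spanned by products

$$X_1\cdots X_l,\qquad X_r\in\mathfrak k_{i_{r-1}i_r},$$

whose index path $i_0,\dots,i_l$ runs from $1$ to $2$ and visits $3$.

For distinct $i,j,k$ and $X\in\mathfrak k_{ij}$, $Y\in\mathfrak k_{jk}$, we have $XY=[X,Y]\in\mathfrak k_{ik}$. We may thus delete any interior index whose two neighbors differ. Such an index exists, because the path visits all three indices. If $l\ge3$, the deletion can be made so that a visit to $3$ remains. Indeed, if $3$ occurs only once, we can delete an interior neighbor of that occurrence.

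The path therefore reduces to $1,3,2$, and then to $1,2$. Hence $P_1\operatorname{End}(W)P_2\subset\mathfrak k$, and likewise for the other pairs. These spaces generate $\mathfrak{sl}(W)$. So $\mathcal G$ contains $SL(W)$ and is transitive on nonzero vectors. Since $\ker T(\lambda')\ne0$, the assertion follows. □

The next lemma produces, from parameters in $\mathbb C_+$ only, a control that ranges over the whole complex plane.

**Lemma 2.4.** *There is a rational matrix function $g(z)$ with the following properties. For all but finitely many $z\in\mathbb C$, the matrix $g(z)$ lies in $\mathcal G$ and is a limit of products of length at most $2\nu+2$ with regular parameters in $\mathbb C_+$. At one such point $z_0$, the matrix $g(z_0)^{-1}g'(z_0)$ is not scalar.*

*Proof.* Let $\sigma\ne0$ be an eigenvalue of $S$ on $W$, and let $\Pi_{\pm\sigma}$ be the orthogonal projectors onto $\ker(S\mp\sigma I)$. The second of these may be zero. Put $C(\alpha)=(\alpha I-H)(\alpha I+H)^{-1}$. Since $\sigma$ is imaginary, $C=C(\sigma)$ is unitary. Hence

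$$\Pi=\Pi_\sigma,\qquad \Pi'=C^{-1}\Pi_{-\sigma}C$$

are orthogonal projectors, and $\Pi\ne0,I$.

Their ranges intersect trivially. Indeed, suppose that $Sv=\sigma v$ and $SCv=-\sigma Cv$, and put $x=(\sigma I+H)^{-1}v$. Then $2\sigma x=v+Cv$ and $2Hx=v-Cv$. It follows that $Sx=Hx$, so $A^Hx=0$ and $v=0$.

By the canonical form of two projectors [8], $W$ is an orthogonal sum of lines and planes invariant under both. In each plane, $\Pi$ and $\Pi'$ project onto unit vectors $a$ and $b$ with $a^Hb=\gamma\in(0,1)$. There are at most $\nu$ planes. Let $\gamma_1,\dots,\gamma_{p-1}$ be the distinct values of $\gamma$, so that $1\le p\le\nu+1$.

For $t=(t_1,\dots,t_{2p})\in\mathbb C_+^{2p}$ and small $\varepsilon>0$, the parameters

$$\alpha_j=(-1)^{j-1}\sigma+\varepsilon t_j,\qquad j=1,\dots,2p,$$

are regular and lie in $\mathbb C_+$. Write

$$T(\alpha_{2p})\cdots T(\alpha_1)=(\alpha_{2p}I+S)^{-1}B(\varepsilon,t)(\alpha_1I-S). \tag{2.6}$$

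Here $B$ is the alternating product of the factors $C(\alpha_j)$ and

$$(\alpha_{j+1}I-S)(\alpha_jI+S)^{-1}=-I+\varepsilon(t_j+t_{j+1})(\alpha_jI+S)^{-1}.$$

All of these are holomorphic at $\varepsilon=0$. Since $C(-\sigma)=C^{-1}$,

$$B(0,t)=-D_{2p-1}\cdots D_1,\qquad D_j=I-\Big(1+\frac{t_{j+1}}{t_j}\Big)\Pi_j,$$

where $\Pi_j=\Pi'$ for odd $j$ and $\Pi_j=\Pi$ for even $j$. Thus (2.6) equals

$$\varepsilon^{-1}K(t)+K_0(\varepsilon,t),\qquad K(t)=-t_{2p}^{-1}\Pi D_{2p-1}\cdots D_1(\sigma I-S), \tag{2.7}$$

where $K_0$ is rational and holomorphic at $\varepsilon=0$. The matrix $B(0,t)$ is invertible, and $\det(\alpha_1I-S)$ and $\det(\alpha_{2p}I+S)$ vanish to the same order in $\varepsilon$. So the determinant of (2.6) extends holomorphically to $\varepsilon=0$ with a nonzero value. The limits taken below are therefore invertible, and they lie in the closed group $\mathcal G$.

(i) Let $p=1$. Then $\Pi$ and $\Pi'$ commute, so $\Pi\Pi'=0$ and $K=0$. The limit $K_0(0,t)$ is unchanged when $t$ is scaled. It is thus a rational function $g(z)$ of $z=-t_1/t_2$, which ranges over the dense set $\mathbb C\setminus[0,\infty)$. By continuity, $g(z)$ is a limit of the required kind wherever it is finite and invertible.

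By (2.6), $g(z)$ acts as $zI$ on the range of $\Pi$. On the quotient by that range it is similar to $D_1|_{\ker\Pi}$, whose eigenvalues belong to $\{1,1/z\}$. The ratios of the eigenvalues of $g(z)$ are not all constant, so $g^{-1}g'$ is not identically scalar.

(ii) Let $p\ge2$. We first find positive $t_j$ with $K(t)=0$. The range of $\sigma I-S$ is $\ker\Pi$, so we need $\Pi D_{2p-1}\cdots D_1$ to vanish on $\ker\Pi$. This is automatic on the invariant lines.

In one of the planes, take $x_0\ne0$ with $a^Hx_0=0$, and put $x_j=D_jx_{j-1}$. Let $v_j=b$ for odd $j$ and $v_j=a$ for even $j$. Then

$$v_j^Hx_j=-\frac{t_{j+1}}{t_j}v_j^Hx_{j-1},\qquad v_{j+1}^Hx_j=v_{j-1}^Hx_{j-1}-\gamma\Big(1+\frac{t_{j+1}}{t_j}\Big)v_j^Hx_{j-1}.$$

Hence the numbers $y_0=0$ and $y_j=(-1)^jv_j^Hx_{j-1}/t_j$ satisfy $y_1\ne0$ and

$$t_jy_{j-1}+t_{j+1}y_{j+1}=\gamma(t_j+t_{j+1})y_j,\qquad 1\le j\le2p-1. \tag{2.8}$$

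Also $t_{2p}^{-1}\Pi x_{2p-1}=y_{2p}a$. So we need $y_{2p}=0$ for each of $\gamma_1,\dots,\gamma_{p-1}$.

Let $J$ be the Jacobi matrix of order $2p-1$ of the uniform measure on $\{0,\pm\gamma_1,\dots,\pm\gamma_{p-1}\}$. It is symmetric and tridiagonal, with zero diagonal and positive off-diagonal entries, and this set is its spectrum. Let $e_1,e_{2p-1}$ be the first and last coordinate vectors. Since $\|J\|_2<1$, the Neumann series shows that

$$h=(I-J)^{-1}(e_1+e_{2p-1})$$

has positive entries. Put

$$t_1=h_1,\qquad t_j=J_{j-1,j}h_{j-1}h_j\quad(2\le j\le2p-1),\qquad t_{2p}=h_{2p-1}.$$

Then $t_j+t_{j+1}=h_j^2$. If $J\eta=\gamma\eta$, the numbers $\eta_j/h_j$, extended by zero at $j=0$ and $j=2p$, solve (2.8). A solution with $y_0=0$ is unique up to a factor. Thus $y_{2p}=0$ in every plane, and $K(t)=0$.

At this $t$, (2.8) gives $\partial y_{2p}/\partial t_{2p}=\gamma y_{2p-1}/t_{2p}$. This is nonzero, because a nonzero solution of (2.8) cannot vanish at two consecutive indices. So $K_1=\partial K/\partial t_{2p}$ is nonzero. It is singular, since its range lies in that of $\Pi$.

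Finally, replace $t_{2p}$ by $t_{2p}+\varepsilon z$. For any $z\in\mathbb C$, this lies in $\mathbb C_+$ when $\varepsilon$ is small. By (2.7), the product tends to $g(z)=K_0(0,t)+zK_1$. The matrix $g(0)^{-1}K_1$ is nonzero and singular, and hence is not scalar. □

**Lemma 2.5.** *Let $O$ be an orbit of $\mathcal G$ of dimension $\delta$ in the projective space $\mathbb P(W)$. Any point of $O$ is mapped to any other by a product of length at most $(2\nu+5)\delta$ with regular parameters in $\mathbb C_+$.*

*Proof.* Take $g$ and $z_0$ from Lemma 2.4, and put $g_0=g(z_0)$ and $R=g_0^{-1}g'(z_0)\in\mathfrak g$. For $[y]\in O$ and regular $\alpha_1,\alpha_2,\dots$, define

$$w_0=I,\qquad w_j=T(\alpha_j)g_0w_{j-1},\qquad L_j=\operatorname{span}\{y,\ w_i^{-1}Rw_iy:\ 0\le i<j\}.$$

These spaces lie in $\mathfrak ky$, which has dimension $\delta+1$. Let $r_j$ be the largest possible dimension of $L_j$. It is attained on a nonempty Zariski open set of data, and $r_0=1$. We claim that $r_\delta=\delta+1$.

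Suppose that $r_{j+1}=r_j$. Then $w_j^{-1}Rw_jy\in L_j$ for generic data. The shift

$$([y],\alpha_1,\alpha_2,\dots)\mapsto([w_ly],\alpha_{l+1},\alpha_{l+2},\dots)$$

is surjective, so generically the same relation holds for the shifted data. Multiplying it by $w_l^{-1}$ gives $w_{j+l}^{-1}Rw_{j+l}y\in L_{j+l}$. Therefore $r_{j+l}=r_j$ for every $l$.

Now fix $y,\alpha_1,\dots,\alpha_j$ with $\dim L_j=r_j$. No choice of the later parameters can enlarge $L_j$. By Lemma 2.1, applied to the action of $\mathcal G$ on itself, the possible matrices $w_{j+l}$ with $l=\dim\mathcal G$ are dense in $\mathcal G$. Hence $w^{-1}Rwy\in L_j$ for all $w\in\mathcal G$. The span of $I$ and the conjugates of $R$ is an ideal of $\mathfrak k$ containing a nonscalar matrix. Since $\mathfrak s$ is simple, it equals $\mathfrak k$, and so $r_j=\delta+1$. Thus $r_j$ increases strictly until it reaches $\delta+1$, which proves the claim.

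By Lemma 2.1, the points reached from the starting point in $\delta$ steps with regular parameters in $\mathbb C_+$ include a Euclidean open set. We can therefore choose such a point $[y]$, and regular $\alpha_1,\dots,\alpha_\delta\in\mathbb C_+$, with $\dim L_\delta=\delta+1$. Consider the rational map

$$\Phi(z_1,\dots,z_\delta)=[\,T(\alpha_\delta)g(z_\delta)\cdots T(\alpha_1)g(z_1)y\,]\in O.$$

At $(z_0,\dots,z_0)$, the partial derivatives of the vector in brackets are $w_\delta w_i^{-1}Rw_iy$ for $0\le i<\delta$. So the differential of $\Phi$ is surjective there. Its image contains a nonempty Zariski open subset of $O$, and is dense in the Euclidean topology.

By Lemma 2.4, the points reached from the starting point in at most $\delta+(2\nu+3)\delta$ steps with regular parameters in $\mathbb C_+$ are then dense in $O$. By (2.2) and Lemma 2.1 for the left half-plane, the points from which the target is reached in $\delta$ such steps include a Euclidean open set. These two sets intersect. □

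*Proof of Theorem 2.1.* Decompose the error along the blocks, and treat them one after another. A component that has become zero stays zero.

On a block of dimension one, a single step with the eigenvalue of $H$ removes the component. On a block of dimension $d\ge2$, choose eigenvalues $\lambda\ne\lambda'$ of $H$ and apply $T(\lambda)$. If the resulting component is nonzero, Lemma 2.3 shows that its orbit in $\mathbb P(W)$ contains a line of $\ker T(\lambda')$. This orbit has dimension at most $d-1$. Move to that line by Lemma 2.5, and apply $T(\lamb' )$ with $\lambda'$ as above. The block costs at most

$$(2\nu+5)(d-1)+2\le(2\nu+5)d$$

steps. Summing over the blocks proves (1). With Lemma 2.1 in place of Lemma 2.5, the cost is at most $2d$.

For (2), annihilate the current images of the $n$ coordinate vectors in turn. □

The order $n$ in the bounds $5n$ and $2n$ cannot be lowered.

**Theorem 2.2.** *Let $A$ be positive definite, and let $H$ and $S$ have simple eigenvalues. For fixed $x^{(0)}$ and almost every $f$, no admissible parameters give the exact solution in fewer than $n$ steps.*

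*Proof.* Let $Z_m$ be the constructible set of vectors annihilated by some product of length $m$, with $Z_0=\{0\}$. Then $Z_{m+1}$ is the union of the preimages of $Z_m$ under the matrices $T(\alpha)$.

The regular parameters form a one-dimensional family of invertible maps. They contribute a set of dimension at most $\dim Z_m+1$. There are finitely many other admissible parameters. For each of them, $\ker T(\alpha)=\ker\big((\alpha I-H)(\alpha I-S)\big)$ has dimension one, so the same bound holds. Hence $\dim Z_m\le m$, and $Z_m$ has measure zero for $m<n$. □

We now turn to other splittings. In the rest of this section, $H$ and $S$ are arbitrary complex matrices with $A=H+S$. Formulas (2.1), (2.2) and Lemma 2.1 remain valid. We first count distinct parameter values.

**Lemma 2.6.** *Let $M(\alpha)$ be a rational matrix function without poles in $\mathbb C_+$. Suppose that $M(\infty)=I$, that $M(-\alpha)=M(\alpha)^{-1}$, and that $\rho(M(a))<1$ for all large real $a$. If $v^Tu\ne0$, then*

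$$F_k(\alpha)=v^TM(\alpha)^ku$$

*has a zero in $\mathbb C_+$ for some $k\ge1$.*

*Proof.* Suppose that none of these functions has a zero in $\mathbb C_+$. Outside a finite set $\Xi$, the distinct eigenvalues $\mu_j(\alpha)$ of $M(\alpha)$ are nonzero, and they and their spectral projectors are locally holomorphic. Those ratios $\mu_i/\mu_j$ that are constant generate a finitely generated group $\Gamma\subset\mathbb C^*$. Replacing $M$ by a suitable power, we may assume that $\Gamma$ is torsion-free.

Locally, for all integers $k$,

$$F_k(\alpha)=\sum_jp_j(\alpha,k)\mu_j(\alpha)^k, \tag{2.9}$$

where $p_j$ is a polynomial in $k$ whose coefficients are algebraic functions of $\alpha$. Omit the terms that vanish identically. At least one remains, since $F_0\ne0$. Enlarge $\Xi$ so that it is symmetric about both axes and no remaining $p_j(\alpha,\cdot)$ is the zero polynomial at a point outside $\Xi$.

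The function $\varphi(\alpha)=\max_j\log|\mu_j(\alpha)|$, with the maximum over the remaining terms, is well defined and continuous outside $\Xi$. Since $F_k(-\alpha)=F_{-k}(\alpha)$ and the representation (2.9) is unique, its bases at $-\alpha$ are the reciprocals of those at $\alpha$. We thus have

$$\varphi(\alpha)+\varphi(-\alpha)\ge0,\qquad -\log\|M(-\alpha)\|_2\le\varphi(\alpha)\le\log\rho(M(\alpha)). \tag{2.10}$$

We show that $\varphi$ extends to a harmonic function in $\mathbb C_+$. Choose a dense sequence $\beta_1,\beta_2,\dots$ in $\mathbb C_+\setminus\Xi$ at which no nonconstant ratio $\mu_i/\mu_j$ has modulus one. Then

$$|F_k(\beta_l)|=e^{k\varphi(\beta_l)}\,|q_l(k)+O(\theta_l^k)|,\qquad\theta_l<1,$$

where $q_l$ is a nonzero exponential polynomial whose bases lie in $\Gamma$ and have modulus one.

Exponential polynomials with bases in $\Gamma$ form a Laurent polynomial ring over $\mathbb C[k]$, which has no zero divisors. Hence $q_1\cdots q_L\ne0$ for each $L$. This product does not tend to zero, as one sees by dividing by the highest power of $k$ and taking the mean square. Each factor grows at most polynomially. Along a subsequence, therefore, all $L$ factors are bounded below in modulus by a negative power of $k$. A diagonal choice gives one subsequence along which

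$$k^{-1}\log|F_k(\beta_l)|\to\varphi(\beta_l)\qquad\text{for every }l.$$

The functions $k^{-1}\log|F_k|$ are harmonic in $\mathbb C_+$ and locally uniformly bounded above. By Harnack's theorem, a further subsequence converges locally uniformly to a harmonic function. By continuity, it agrees with $\varphi$ outside $\Xi$.

Now put $\psi(\alpha)=\varphi(\alpha)+\varphi(\bar\alpha)$. By (2.10), this harmonic function tends to zero at infinity and has nonnegative limits at the imaginary points outside $\Xi$. Near an imaginary point $\xi\in\Xi$, it is bounded below by a constant multiple of $\log|\alpha-\xi|$. The minimum principle therefore shows that

$$\psi(\alpha)+\varepsilon\sum_{\xi\in\Xi\cap i\mathbb R}\operatorname{Re}\big((\alpha-\xi)^{-1/2}\big)\ge0\qquad(\alpha\in\mathbb C_+)$$

for every $\varepsilon>0$. Hence $\varphi(a)\ge0$ for all $a>0$. For large $a$, this contradicts the last inequality in (2.10). □

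**Theorem 2.3.** *Let $A=H+S$, where the eigenvalues of $H$ and $S$ have nonnegative real parts and those of $A$ have positive real parts. Then some finite product is zero whose parameters lie in $\mathbb C_+$ and take at most $n$ distinct values. The number $n$ cannot be reduced in general.*

*Proof.* Let $P$ be a product of rank $r\ge1$, starting with the empty product $I$. Write $P=XY$ with $X\in\mathbb C^{n\times r}$ and $Y\in\mathbb C^{r\times n}$. If $\det(YX)=0$, then $P^2$ has smaller rank.

Otherwise let $M(\alpha)$ be the $r$th compound matrix of $T(\alpha)$. By the Cauchy–Binet formula,

$$\det\big(YT(\alpha)^kX\big)=v^TM(\alpha)^ku \tag{2.11}$$

for fixed vectors $u,v$ with $v^Tu\ne0$. The function $T$ has no poles in $\mathbb C_+$. By (2.2), $\rho(M(a))\le\rho(T(a))^r<1$ for large $a$, and the other assumptions of Lemma 2.6 hold as well. So (2.11) vanishes for some $k\ge1$ and $\alpha\in\mathbb C_+$. The product $PT(\alpha)^kP$ has smaller rank than $P$ and uses at most one new value. After at most $n$ such stages, the rank is zero.

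For $H=\operatorname{diag}(1,\dots,n)$ and $S=0$, a zero product must use each of the values $1,\dots,n$. □

**Remark 2.1.** Theorem 2.3 covers the HSS method and the normal/skew-Hermitian splitting method [3] for positive definite $A$. It also covers the ADI method for any two Hermitian positive semidefinite matrices with a positive definite sum. It gives no bound on the length of the product.

Finally, we drop all definiteness assumptions. Choose a maximal chain

$$0=V_0\subset V_1\subset\dots\subset V_s=\mathbb C^n$$

of subspaces invariant under all $T(\alpha)$, and put $W_j=V_j/V_{j-1}$.

**Theorem 2.4.** *Let $A=H+S$ be any splitting of a nonsingular matrix. A zero product with admissible complex parameters exists if and only if, for each $j$, some admissible $T(\beta_j)$ is singular on $W_j$. In that case there is one of length less than $2n^2$. The condition holds whenever $\beta+\beta'\ne0$ for all $\beta,\beta'\in\Lambda(H)\cup\Lambda(S)$.*

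*Proof.* Necessity is clear. For sufficiency, fix $W=W_j$, of dimension $d$, and let $B$ be the singular matrix induced by $T(\beta_j)$. By (F1), $\mathcal G$ has a closed orbit $O\subset\mathbb P(W)$. Its cone $\hat O\subset W$, including zero, spans $W$ by irreducibility. By continuity, $\hat O$ is mapped into itself by every admissible $T(\alpha)$.

We claim that $\hat O$ contains a nonzero vector of $\ker B$. Otherwise $B$ induces a morphism $O\to O$. The fiber through $[y]$ is a projective variety contained in the affine space $\mathbb P(\ker B+\mathbb Cy)\setminus\mathbb P(\ker B)$, so it is finite. The image is then closed and has the dimension of $O$, and therefore equals $O$. But $\hat O$ spans $W$, which contradicts the singularity of $B$.

Let $P$ be a product that is nonzero on $W$. Choose $y\in\hat O$ with $Py\ne0$. Then $[Py]\in O$. By Lemma 2.1, a product $P'$ of length at most $2(d-1)$ maps $Py$ into $\ker B$. Thus $BP'P$ has smaller rank on $W$ than $P$. Starting from $I$, we obtain a product $P_j$ of length at most $d(2d-1)$ with $P_jV_j\subset V_{j-1}$. The product $P_1\cdots P_s$ is zero and has length less than $2n^2$.

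For the last assertion, the subspaces $V_j$ are invariant under $A$ and $HS$, as at the start of the proof of Lemma 2.2. The determinant of $Q(-\alpha)$ on $W_j$ is a monic polynomial of positive degree. Any root $\beta_j$ belongs to $\Lambda(H)\cup\Lambda(S)$, and is admissible by the assumption. By (2.1), $T(\beta_j)$ is singular on $W_j$. □

In particular, for almost every $A\in\mathbb C^{n\times n}$, whether definite or not, the HSS method terminates in fewer than $2n^2$ steps with suitable admissible parameters that depend only on $A$.

## 3. Implementation Aspects

A step of (1.2) requires two shifted solves, as in [7]. For positive definite $A$ and parameters in $\mathbb C_+$, both shifted matrices are positive definite. If direct inner solvers are used, Theorem 2.3 requires at most $n$ pairs of factorizations.

The proof of Theorem 2.3 gives the following procedure in exact arithmetic. Start with $P=I$, and repeat these steps until $P=0$.

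(1) Compute a full-rank factorization $P=XY$.

(2) If $YX$ is singular, replace $P$ by $P^2$.

(3) Otherwise, try $k=1,2,\dots$ until the rational function (2.11) has a zero $\alpha\in\mathbb C_+$, and replace $P$ by $PT(\alpha)^kP$.

Each new parameter is a root of a polynomial in one variable, but the length of the product can grow exponentially. The short sequences of Theorem 2.1 are solutions of polynomial equations and inequalities in several variables. We have no efficient method for finding them.

If the parameters of a zero product are perturbed by at most $\eta$, its norm becomes $O(\eta)$. Repeating the perturbed sequence cyclically thus gives an arbitrarily small convergence factor as $\eta\to0$. The constant in this estimate depends on $A$ and on the sequence. Since Lemma 2.4 uses parameters close to $-\Lambda(S)$, the shifted systems may be ill conditioned, and we make no claim of numerical stability.

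Three questions remain open. We do not know whether the dependence on $\nu$ can be removed, or whether the order $n^2$ in Theorem 2.1(2) is necessary. Nor do we know whether, for the matrices of Theorem 1.1, the parameters can be confined to the quadrant specified there.

## 4. A Numerical Example

The following example compares real and complex parameters. All of its values come from closed formulas. For $\lambda\ge5$, let

$$A=\begin{pmatrix}\lambda&1\\-1&\lambda^{-1}\end{pmatrix},\qquad H=\begin{pmatrix}\lambda&0\\0&\lambda^{-1}\end{pmatrix},\qquad S=\begin{pmatrix}0&1\\-1&0\end{pmatrix}. \tag{4.1}$$

This matrix is real and positive definite, and $\kappa(H)=\lambda^2$.

**Theorem 4.1.** *For the matrix* (4.1), *every $m\ge1$ and all real $\alpha_1,\dots,\alpha_m>0$,*

$$\rho\big(T(\alpha_m)\cdots T(\alpha_1)\big)\ge\Big(1-\frac4\lambda\Big)^m. \tag{4.2}$$

*On the other hand,*

$$T(\lambda^{-1})\,T(\alpha_*)\,T(\lambda)=0,\qquad\alpha_*=\frac{2\lambda+i(\lambda^2-1)}{\lambda^2+1}\in\mathbb C_+. \tag{4.3}$$

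*Proof.* Put

$$s=\frac{\alpha+\alpha^{-1}}2,\quad t=\frac{\alpha-\alpha^{-1}}2,\quad c=\frac{\lambda+\lambda^{-1}}2,\quad b=\frac{\lambda-\lambda^{-1}}2,$$

so that $s^2-t^2=c^2-b^2=1$. With $D=\operatorname{diag}(1,-1)$ we have

$$(\alpha I-H)(\alpha I+H)^{-1}=\frac{tI-bD}{s+c}.$$

Since $S^2=-I$ and $SD=-DS$, it follows that $(s+c)T(\alpha)=(t/s)(tI-S)-bD$. In the basis $(1,1)^T$, $(-1,1)^T$, this reads

$$T(\alpha)=\frac1{s+c}\begin{pmatrix}t^2/s&b-t/s\\ b+t/s&t^2/s\end{pmatrix}. \tag{4.4}$$

For $\alpha>0$ we have $|t|/s<1<b$, so this matrix is nonnegative. Since $1+|t|\le\sqrt2\,s$, its column sums are at least

$$\frac{s+b-\sqrt2}{s+c}=1-\frac{\sqrt2+\lambda^{-1}}{s+c}\ge1-\frac4\lambda.$$

A product of $m$ such matrices is nonnegative, with column sums at least $(1-4/\lambda)^m$. This proves (4.2).

Let $p=\sqrt{c-1}$ and $q=\sqrt{c+1}$. By (4.4), $T(\lambda)$ is a multiple of $(p,q)^T(q,p)$, and $T(\lambda^{-1})$ is a multiple of $(q,p)^T(p,q)$. Moreover,

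$$(p,q)\,T(\alpha)\,(p,q)^T=\frac{2(ct^2/s+b^2)}{s+c}.$$

At $\alpha_*=(1+ib)/c$ we have $s=1/c$ and $t=ib/c$, so this number is zero. This proves (4.3). □

Table 4.1 lists the number of steps (IT) needed to bring the 2-norm of the product down to $10^{-6}$. The entries for positive parameters are the lower bounds given by (4.2).

Table 4.1: Iteration numbers for the matrix (4.1).

| $\lambda$ | $10$ | $100$ | $1000$ |
|---|---|---|---|
| $\alpha_*$ | $\frac{20+99i}{101}$ | $\frac{200+9999i}{10001}$ | $\frac{2000+999999i}{1000001}$ |
| IT, any positive parameters | $\ge28$ | $\ge339$ | $\ge3447$ |
| IT, parameters $\lambda,\alpha_*,\lambda^{-1}$ | $3$ | $3$ | $3$ |

For these matrices, varying a positive parameter cannot improve the order $\sqrt{\kappa(H)}$ of the stationary iteration count. Three steps, one of them with a nonreal parameter, give the exact solution for every right-hand side and every $\lambda\ge5$.
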